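# Dichotomy Theorems for Group and Surrogate Relaxation of 0-1 Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomory's group relaxation is easy for the edge formulation of the stable set problem, but strongly $\mathcal{NP}$-hard for set packing. We locate the boundary between such cases for 0-1 programs with arbitrary integer profits. (a) Suppose the constraints are copies of finitely many *reduced* inequalities, meaning that each cuts off a 0-1 point, is tight at a 0-1 point, and fixes no variable. Then the group relaxation is polynomially solvable for three explicit families of two-variable inequalities, and $\mathcal{NP}$-hard in all other cases. (b) Explicit dichotomies also hold when the non-zero entries of each row, or of each column, must follow one of finitely many patterns. (c) For each of these classes, the surrogate dual with all rows surrogated is $\mathcal{NP}$-hard, unless every LP relaxation in the class is integral.

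**Keywords:** integer programming; group relaxation; surrogate relaxation; dichotomy theorems

## 1 Introduction

A relaxation is meant to be easier than the problem that it relaxes. Dokka, Letchford & Mansoor [6] examined how far this is true of *group relaxation* (GR) and *surrogate relaxation*. Among other things, they proved that GR is strongly $\mathcal{NP}$-hard for set packing. They contrasted this with the edge formulation of the equivalent stable set problem, for which GR takes polynomial time [5].

The complexity of GR is therefore a property of the formulation, and one would like to know which formulations are the easy ones. We answer this question for 0-1 programs that are assembled from a fixed finite stock of rows or columns. Our results are as follows.

- Suppose that each constraint is a copy of an inequality from a finite set $\Gamma$ of reduced inequalities. Then GR takes polynomial time if, possibly after complementing all variables, $\Gamma$ is contained in one of
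$$\{x+y\le 1,\ x+y\ge 1,\ x\le y\},\qquad \{x\le q^k y: k\ge 0\},\qquad \{x+qy\le q,\ x\le y\},$$
where $q\ge2$ is an integer. Otherwise GR is $\mathcal{NP}$-hard. It is strongly so if some member of $\Gamma$ has three or more variables.
- Suppose that only the non-zero entries of the rows are prescribed. Then GR takes polynomial time if each row has one entry, or two of equal absolute value. Otherwise it is $\mathcal{NP}$-hard.
- Suppose that the non-zero entries of the columns are prescribed. Then GR reduces to a $T$-join problem in two explicit cases. Otherwise it is strongly $\mathcal{NP}$-hard.
- With all rows surrogated, the surrogate dual is $\mathcal{NP}$-hard for disjoint copies of any fixed system whose LP relaxation has a fractional vertex.

The boundary for GR is quite different from the one for the 0-1 programs themselves. For instance, a program with constraints of the forms $x\le2y$ and $x\le3y$ is solved by one minimum cut computation, yet GR is $\mathcal{NP}$-hard for these programs. If the 3 is changed to a 4, GR becomes easy.

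Section 2 reviews the literature and Section 3 sets up some tools. Sections 4 and 5 deal with rows, Section 6 with columns, and Section 7 with surrogate relaxation. Section 8 lists what remains open.

All data are integral, and profits may have either sign. To *complement* a variable $x$ is to replace it with $1-x$. We write $e_i$ for the $i$th unit vector. The problems from which we reduce can be found in [11].

## 2 Literature Review

Throughout, we consider 0-1 programs of the form
$$\max\{c^Tx:\ Ax\le b,\ x\in\{0,1\}^n\}.\tag{1}$$

### 2.1 Group relaxation

An optimal basis of the LP relaxation of (1) selects $n$ linearly independent binding constraints from among the rows and the bounds. Write them as $Bx\le h$. Then $c=B^Tw$ for some $w\ge0$. Gomory's relaxation [13, 14] is
$$\max\{c^Tx:\ Bx\le h,\ x\in\mathbb Z^n\}.\tag{2}$$
Equivalently, one minimises the *cost* $w^Ts$ of the slack vector $s=h-Bx\ge0$. As in [6], each variable keeps at most one of its two bounds.

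Strong $\mathcal{NP}$-hardness for general integer programs was stated by Letchford [18] and proved by Fischetti & Monaci [10]. Hardness for knapsack and set packing problems is due to Dokka *et al.* [6], and the positive result for stable sets to Cornuéjols, Michini & Nannicini [5]. For recent algorithmic work, see [1]. We know of no earlier classification of formulations by the complexity of their GR.

### 2.2 Surrogate relaxation

For $\mu\ge0$, let $U(\mu)=\max\{c^Tx:\mu^TAx\le\mu^Tb,\ x\in\{0,1\}^n\}$. The *surrogate dual* asks for $\min_\mu U(\mu)$, which lies between the optimum of (1) and the LP bound [12, 15]. It can be solved in pseudo-polynomial time [4, 6]. It is $\mathcal{NP}$-hard because it contains the knapsack problem [6], but that argument needs large entries in $A$.

### 2.3 Dichotomies and sparse integer programs

Our model is Schaefer's classification of Boolean constraint satisfaction problems [21], and its optimisation counterparts [16]. We borrow from that literature the strategy of building gadgets that act as constants. The results themselves do not apply here, since they depend only on the 0-1 solutions of each constraint. Simple constraints were used to simulate linear arithmetic, in the context of LP relaxations, by Průša & Werner [20].

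Integer programs with two variables per inequality are $\mathcal{NP}$-hard even when the underlying graph is a star [9, 17]. Those proofs use unbounded coefficients. For mixing sets with divisible coefficients, the problem is easy [22].

## 3 Cones and Priorities

Let $\Gamma$ be a finite set of linear inequalities. A *$\Gamma$-row* is a member of $\Gamma$ applied to distinct variables. The problem GR$(\Gamma)$ is to compute the value of (2), given an optimal basis for a program (1) that consists of $\Gamma$-rows.

Consider an inequality with non-zero coefficients $a_1,\dots,a_r$. Complementing the variables with negative coefficients turns it into a knapsack constraint $\sum_i|a_i|\bar z_i\le\bar\beta$. We call the inequality *proper* if
$$\max_i|a_i|\ \le\ \bar\beta\ <\ \sum_i|a_i|.$$
This says that it cuts off a 0-1 point and fixes no variable. We call it *reduced* if, in addition, some 0-1 point satisfies it with equality. The coefficients of a reduced inequality may be assumed to have greatest common divisor 1.

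A *$\Gamma$-cone* is a system $Bx\le h$ of $\Gamma$-rows and bounds ($x_j\ge0$ or $x_j\le1$) with two properties:

- $B$ is square and non-singular;
- the *apex* $x^*=B^{-1}h$ has $0<x^*_j<1$ for every variable with no bound in the system.

Given positive weights $w$, set $c=B^Tw$. The 0-1 program formed by the $\Gamma$-rows then has $x^*$ as its unique, non-degenerate LP optimum, and its GR is (2). To prove GR$(\Gamma)$ hard, it therefore suffices to show that minimising $w^Ts$ over the integer points of a $\Gamma$-cone is hard. All of our hardness results for GR hold with a unique, non-degenerate LP optimum. All of our algorithms work for any optimal basis.

**Lemma 1** *Let $\Delta=|\det B|$, let $x\in\mathbb Z^n$, and let $I$ be a set of rows. There is an integer point whose slacks lie in $[0,\Delta)$ on $I$ and agree with those of $x$ elsewhere.*

**Proof.** The vector $\Delta B^{-1}e_i$ is integral. Adding it to $x$ reduces slack $i$ by $\Delta$ and changes no other slack. □

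It is convenient to arrange the rows in *ranked classes* $1,\dots,\ell$. Let $\phi_i$ be the cost of class $i$, under positive integer weights, and minimise $(\phi_1,\dots,\phi_\ell)$ lexicographically. By Lemma 1, later classes can be ignored when finding the optimal costs of earlier ones.

**Lemma 2** *Let $M$ be an integer exceeding every $\phi_i$ at a lexicographic optimum. Then the minimisers of $\sum_iM^{\ell-i}\phi_i$ are the lexicographic optima, and the optimal $\phi_i$ are the base-$M$ digits of the minimum.*

**Proof.** A point that is first worse in class $i$ loses at least $M^{\ell-i}$ there. Since costs are non-negative, it gains less than $M^{\ell-i}$ in the later classes. □

By Lemma 1, an $M$ of polynomial encoding length is always available. If $\ell$ is bounded and the optimal costs are polynomially bounded, then so are the factors $M^{\ell-i}$.

## 4 Inequalities with Three or More Variables

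In this section, $\Gamma$ consists of one proper inequality with at least three variables. Its right-hand side is fixed, so a gadget has to do two things at once. It must keep the apex inside the unit cube, and it must behave correctly on integer points.

Rank the rows of a $\Gamma$-cone with one row in each class. The lexicographic optimum is unique, because the slacks determine the point. If some variable has value $t$ at the apex and value $k$ at this optimum, we call the pair $(t,k)$ a *constant*, and we call $t$ *available*. We call $t$ *ambiguous* if it occurs in two different constants.

To use a constant in a new row, we include a copy of its cone, ranked above the new row. By Lemma 1, the variable keeps the value $k$. A single bound gives the constant $(0,0)$ or $(1,1)$.

We first reduce to three variables. Take a minimal cover $C$ of the knapsack form of the inequality. Properness gives $|C|\ge2$.

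- If $|C|\ge3$, keep three members of $C$, set $\bar z_i=1$ on the rest of $C$, and set $\bar z_i=0$ outside $C$.
- If $|C|=2$, keep $C$ and one other variable, and set the remaining $\bar z_i$ to 0.

These settings are made with the constants $(0,0)$ and $(1,1)$. What remains is a proper inequality
$$a_1z_1+a_2z_2+a_3z_3\le\beta.\tag{3}$$
Two of its coefficients have the same sign. Complementing all variables if necessary, we assume $a_1\ge a_2>0$. Let $H$ be the plane $a^Tz=\beta$. We have two rules for making constants.

**Rule A.** Let $t\in H$ with $0<t_i<1$, and suppose that $(t_j,k_j)$ is a constant for both $j\ne i$. Then $(t_i,k_i)$ is a constant, where $k_i$ is the integer with $0\le\beta-a^Tk<|a_i|$. To see this, add one row with a new variable in position $i$.

**Rule B.** Let $0<\tau<1$. If $(\tau,\tau,t_3)\in H$ and $t_3$ is available, then $\tau$ is available. To see this, place three new variables cyclically in positions 1 and 2 of three rows. The determinant is $a_1^3+a_2^3\neq0$.

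Likewise, $\tau$ is available if $a_3>0$ and $(\tau,\tau,\tau)\in H$. Here we consider all copies of (3) on four new variables. Their coefficient vectors have non-zero sum, and their differences include every $a_3(e_i-e_j)$. So they span $\mathbb R^4$, and we keep four independent ones.

The next lemma supplies the conflict that a hard instance needs.

**Lemma 3** *There are constants $(t_i,k_i)$, for $i=1,2,3$, such that $t\in H\cap(0,1)^3$ and $a^Tk>\beta$.*

**Proof.** It suffices to find $t\in H\cap(0,1)^3$ with available coordinates, and positions $i\ne j$, such that $t_i$ is ambiguous and $|a_i|\ge|a_j|$. Indeed, let $k_i$ and $k_i'$ be two values for $t_i$ with $a_ik_i<a_ik_i'$. Using $k_i$, apply Rule A to position $j$. The resulting slack is below $|a_j|$, and replacing $k_i$ with $k_i'$ makes it negative.

*Case 1: $a_3>0$.* Let $\tau=\beta/(a_1+a_2+a_3)\in(0,1)$. Rule B gives a constant $(\tau,k)$. Rule A then gives $(\tau,k')$ with
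$$k'=\lfloor(\beta-(a_1+a_3)k)/a_2\rfloor .$$
By properness, $k\le0$ implies $k'\ge1$, and $k\ge1$ implies $k'\le0$. So $\tau$ is ambiguous. Take $t=(\tau,\tau,\tau)$, $i=1$ and $j=2$.

In the remaining cases, write $a_3=-\alpha<0$. Properness now means that $0\le\beta<a_1+a_2$ and $\beta+\alpha\ge a_1$.

*Case 2: $a_2\le\beta+\alpha\eta<a_1+a_2$ for some $\eta\in\{0,1\}$.* Let $\tau=(\beta+\alpha\eta)/(a_1+a_2)$, so that $(\tau,\tau,\eta)\in H$. As in Case 1, Rules B and A show that $\tau$ is ambiguous.

Move from $(\tau,\tau,\eta)$ into the cube along $H$, keeping $z_1=\tau$, until the boundary is met at a point $(\tau,y,\zeta)$. Either $\zeta=1-\eta$, or $y\in\{0,1\}$ and Rule A applies. In both cases $\zeta$ is available.

Let $\tau'=(a_1\tau+a_2y)/(a_1+a_2)$. Since $(\tau',\tau',\zeta)\in H$, Rule B makes $\tau'$ available. Since $\tau'$ is strictly between $\tau$ and $y$, the segment that we traversed contains a point $t=(\tau,\tau',\zeta')\in(0,1)^3$. Rule A makes $\zeta'$ available. Take $i=1$ and $j=2$.

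*Case 3: $\beta<a_2$ and $\beta+\alpha\ge a_1+a_2$.* Here $\alpha>a_1$. Consider the cone formed by $z_2\ge0$, $z_1\le1$ and (3). Its apex is $(1,0,\zeta)$, where $\zeta=(a_1-\beta)/\alpha\in(0,1)$. Rank $z_2\ge0$ first.

If $z_1\le1$ is ranked second, the optimum has $z_3=1$. If (3) is ranked second, its optimal slack is at most $\beta$, because the origin is feasible. This forces $z_3\le0$, since $z_3\ge1$ gives slack at least $\beta+\alpha-a_1>\beta$. So $\zeta$ is ambiguous.

Let $\tau=a_1/(a_1+a_2)$. Then $t=(\tau,\tau,\zeta)\in H$, and $\tau$ is available by Rule B. Take $i=3$ and $j=1$. □

**Theorem 1** *If $\Gamma$ contains a proper inequality with at least three variables, then GR$(\Gamma)$ is strongly $\mathcal{NP}$-hard.*

**Proof.** Take $t$ and $k$ from Lemma 3. Let $g=\gcd(a_1,a_2,a_3)$, and let $s_0\in[0,g)$ be the remainder of $\beta$ modulo $g$.

*Signals.* Apply (3) to three new variables. Below this row, rank two more rows, containing the first and the second new variable respectively, with the constants of Lemma 3 in the other positions. The new variables have apex $t$. By Lemma 1, the first row has optimal slack $s_0$. We thus obtain constants $(t_i,o_i)$ with $a^To=\beta-s_0$.

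From now on, each new variable has a *sort* $i\in\{1,2,3\}$ and is used only in position $i$. If its value is $z$, its *signal* is $a_i(z-o_i)$. A row with signals $\sigma_1,\sigma_2,\sigma_3$ has slack $s_0-\sigma_1-\sigma_2-\sigma_3$. Signals are multiples of $g$, so the row holds if and only if
$$\sigma_1+\sigma_2+\sigma_3\le0.$$
We have a constant with signal 0 in each position. Since $a^Tk>a^To$, we also have a constant with signal $\kappa>0$ in some position.

Call a row *exact* if its signals are required to sum to zero. Let $D=\operatorname{lcm}(a_1,a_2,a_3)$, and consider signals in $D\mathbb Z$. An exact row with a zero constant passes the negative of a signal to a new variable of another sort. Passing through all three sorts in turn negates the signal, so a signal can be copied to any sort with either sign. An exact row with two known signals gives the negative of their sum. Hence any fixed integer combination of signals can be formed with a bounded number of exact rows, each introducing one new variable.

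*The reduction.* Given a max-cut instance $(V,E)$, consider the square non-singular system
$$-y_v\le0\quad(v\in V),\qquad y_u+y_v-2y_e\le-1\quad(e=\{u,v\}\in E).\tag{4}$$
Give the node rows weight 1 and the edge rows weight $|V|+1$. The least slack of an edge row is 0 if $y_u+y_v$ is odd, and 1 otherwise. So the optimal cost of (4) determines the size of a maximum cut.

Represent each variable $y$ of (4) by a variable of sort 1. Attach two exact rows that pass its signal to sorts 2 and 3. These force the signal into $D\mathbb Z$, and we read it as $Dy$.

For each row of (4), with left-hand side $L(y)$, form the signal $\kappa DL(y)$ and place it in a *final row*. For a node row, the other two positions hold zero constants. For an edge row, they hold a zero constant and the constant with signal $\kappa$. The final row then says $L(y)\le0$ or $L(y)\le-1$, as required. Its slack is $\kappa D$ times the slack in (4), plus a known number.

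The resulting system is square. It is non-singular, because eliminating the constants and auxiliary variables leaves a multiple of the matrix of (4). Giving each variable of sort $i$ the value $t_i$ makes all new rows binding. So the system is a $\Gamma$-cone.

Rank the rows of the constants first. One copy of each constant per position serves the whole construction, so there are boundedly many such rows. Next rank the exact rows, as one class. They can all attain their least slack $s_0$ together. Last come the final rows, with the weights from (4). The number of classes is bounded and their optimal costs are polynomially bounded. The result follows from Lemma 2. □

## 5 Inequalities with Two Variables

When every row has at most two variables, the rows of $B$ define a graph on the variables. Each component has as many rows as variables, so it contains at most one cycle. Dynamic programming is nevertheless not immediate, because the variables in (2) may need exponentially large values.

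### 5.1 Easy cases

The first result is a slight extension of the one in [5].

**Proposition 1** *GR takes polynomial time if every row has one non-zero entry, or two of equal absolute value.*

**Proof.** Scale each row of (2) to have entries $\pm1$, and round its right-hand side down. Consider one component. Expanding its determinant along columns with a single entry leaves either nothing or a cycle, so the determinant is $\pm1$ or $\pm2$. The slack vectors of integer points therefore form a coset of a lattice of index at most 2. Hence some optimal slack vector is zero or a unit vector, and we can try them all. □

**Proposition 2** *Let $q\ge2$ be an integer. Then GR$(\Gamma)$ takes polynomial time if $\Gamma$ is a finite subset of $\{x\le q^ky:k\ge0\}$ or of $\{x+qy\le q,\ x\le y\}$.*

**Proof.** In the two cases, respectively, let
$$t=0,\quad\rho=q,\quad \mathcal T=\{0\}\cup\{\pm q^k:k\in\mathbb Z\};$$
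$$t=\frac q{q+1},\quad\rho=-q,\quad \mathcal T=\{0\}\cup\Big\{\frac{(-q)^k}{q+1}:k\in\mathbb Z\Big\}.$$
In the coordinates $X=x-t$, every $\Gamma$-row reads $X_u\le\rho^kX_v$ for some $k\ge0$. The set $\mathcal T$ is invariant under multiplication by $\rho$, and it contains the bounds $-t$ and $1-t$.

We round all variables with one random threshold, a standard device [3]. For $\theta\in(0,1)$, let $\varphi_\theta$ fix $\mathcal T$. If $X$ lies between consecutive members $\lambda,\lambda'$ of $\mathcal T$, with $|\lambda|<|\lambda'|$, set
$$\varphi_\theta(X)=\begin{cases}\lambda'&\text{if }(X-\lambda)/(\lambda'-\lambda)>\theta,\\ \lambda&\text{otherwise.}\end{cases}$$
This map is non-decreasing and commutes with multiplication by $\rho$. It therefore preserves all rows and bounds.

It also preserves integrality. The members of $\mathcal T$ with $k\ge0$ lie in $\mathbb Z-t$, where in the second case we use $-q\equiv1\pmod{q+1}$. The other members lie strictly between $-1$ and $1$ in the first case, and strictly between $-t$ and $1-t$ in the second. So they are never neighbours of a point of $(\mathbb Z-t)\setminus\mathcal T$.

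For uniform $\theta$, the mean of $\varphi_\theta(X)$ is $X$. Thus an optimal solution is an average of its roundings, and one of these is optimal. By Lemma 1, we may start from a solution of polynomial encoding length. Rounding multiplies each $|X_v|$ by at most $q^2$, so only polynomially many members of $\mathcal T\cap(\mathbb Z-t)$ are needed.

In each component, try each such value for one variable on the cycle, if there is one. Then apply dynamic programming to the remaining forest. □

### 5.2 Hard cases

We use the following intermediate problem, in which $Q\ge2$ is a fixed integer.

**The Tree Problem:** *We are given a directed tree. Each node $v$ has an exponent $k_v\in\{0,\dots,K\}$, with $K$ written in unary. Each arc $(u,v)$ has a positive integer weight $w_{uv}$ and is either weak or strict. Minimise $\sum w_{uv}(X_v-X_u)$, subject to $X_v\in Q^{k_v}\mathbb Z$ for all nodes, $X_u\le X_v$ on weak arcs, and $X_u<X_v$ on strict arcs.*

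**Lemma 4** *The Tree Problem is $\mathcal{NP}$-hard for every $Q\ge2$.*

**Proof.** We allow rational weights, and clear denominators at the end. For an integer $X$, let $r_k\in[0,Q^k)$ be its remainder modulo $Q^k$. Its $k$th digit is $\delta_k=(r_{k+1}-r_k)/Q^k$.

Take a node with exponent 0 and value $X$. A leaf of exponent $k$ that is constrained to be at most $X$ contributes $wr_k$ at optimality. One that is constrained to exceed $X$ contributes $w(Q^k-r_k)$. By attaching leaves, we can therefore add any linear function of the digits of $X$ to the objective, up to a known constant.

Let $G$ be a graph on $\{0,\dots,K-1\}$. We create a central node with exponent 0 and value $X$. For an edge $\{j,k\}$ with $j<k$, let $S$ be the set of integers with $\delta_k=Q-1$ and $\delta_j=0$. Attach nodes $Y\ge X$ and $Z\le X$, with exponent 0, by arcs of weight 1. Charge each of them $Q^{k+1}(Q-1-\delta_k+\delta_j)$, in terms of its own digits.

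Since $S$ has period $Q^{k+1}$, it is optimal for $Y$ and $Z$ to be the nearest members of $S$ on either side of $X$. They then contribute $Y-Z$. If $X$ has $\delta_k<Q-1$, then
$$Y=X-r_{k+1}+(Q-1)Q^k,\qquad Z=X-r_{k+1}-1-(Q-1)Q^j .$$
In that case $Y-Z$ equals $\gamma=(Q-1)(Q^k+Q^j)+1$, which does not depend on $X$. Add the linear term $\gamma(\delta_k/(Q-1)-1)$ at the centre. The total for the edge is
$$F_{jk}=\begin{cases}\gamma\delta_k/(Q-1)&\text{if }\delta_k<Q-1,\\ 0&\text{if }\delta_k=Q-1\text{ and }\delta_j=0,\\ \text{at least }1&\text{if }\delta_k=Q-1\text{ and }\delta_j\ne0.\end{cases}$$
So $F_{jk}\ge0$ always, and $F_{jk}\ge1$ when both digits are non-zero.

Finally, add $-\sum_{i<K}\delta_i/(Q-1)$ at the centre. Let $I$ be the set of positions $i<K$ with $\delta_i\neq0$. The objective is at least the number of edges inside $I$ minus $|I|$. This is at least $-\alpha(G)$, where $\alpha(G)$ is the stability number. Equality is attained by using the digit $Q-1$ on a maximum stable set and 0 elsewhere. □

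Now consider a two-variable inequality with coprime coefficients. Write its boundary line as $x=g(y)=\mu y+\tau$, and call $\mu$ its *slope*. We say that the inequality is *contracting* if, for a suitable naming of the two variables, $f=g^{-1}$ maps $[0,1]$ into itself.

A reduced two-variable inequality has $\bar\beta=\max_i|a_i|$. It therefore has one of the forms
$$x\le My,\qquad 1-x\le M(1-y),\qquad x\le M(1-y),\qquad 1-x\le My,\tag{5}$$
with $M\ge1$ rational. All four are contracting.

Call two integers $P,Q\ge2$ *independent* if their vectors of prime exponents are not proportional.

**Proposition 3** *GR$(\Gamma)$ is $\mathcal{NP}$-hard if $\Gamma$ contains any of the following:*

1. *two contracting inequalities with integer slopes, such that $|\mu_1|>1$ and $g_1\circ g_2\ne g_2\circ g_1$;*
2. *a reduced two-variable inequality whose slope is not an integer;*
3. *the inequalities $x\le Qy$ and $x\le Py$, with $P$ and $Q$ independent.*

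**Proof.** In each case, call the first inequality listed the *main* one. Let $g$ and $f$ refer to it, and let $p$ be the absolute value of its coefficient on $x$. In this proof, a row is *exact* if its slack is required to be zero.

*Step 1: residue classes.* A path of exact rows on new variables, attached to a variable $x$, confines $x$ to a residue class. We obtain in this way nested classes $C_1\supseteq C_2\supseteq\cdots$, where $C_k$ has modulus $Q^k$. We also obtain a class $E\subseteq C_1$, with modulus at most $Q^{k_0}$ for a suitable $k_0$. The class $E$ will be used to make arcs strict.

In case 1, let $G=g_1\circ g_2$ and $G'=g_2\circ g_1$. Let $\mu$ be their common slope, and put $Q=|\mu|$. They differ by a non-zero integer $\delta$. Fix $j$ with $Q^j>|\delta|$, and set
$$C_k=G^k(\mathbb Z),\qquad E=G(G'^{\,j}(\mathbb Z)),\qquad k_0=j+1,$$
where powers denote iteration. The maps $G^j$ and $G'^{\,j}$ differ by $\delta(1+\mu+\dots+\mu^{j-1})$. The second factor is coprime to $Q$, so the difference is not divisible by $Q^j$. Hence $E\cap C_{k_0}=\emptyset$. In this case we put $d=1$.

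In case 2, write the slope as $\pm Q/P$ in lowest terms, so that $Q>P\ge2$. In cases 2 and 3, let $t\in[0,1]$ be the fixed point of $g$, let $d$ be its denominator, and put $\xi(x)=d(x-t)$. In case 3 we simply have $\xi(x)=x$.

In case 2, an exact row reads $P\xi(x)=\pm Q\xi(y)$. Here $P\equiv\pm Q\pmod d$, and $d$ is coprime to $PQ$. So an integer $x$ extends to an integer $y$ if and only if $Q\mid\xi(x)$, and an integer $y$ extends to an integer $x$ if and only if $P\mid\xi(y)$.

In both cases we can therefore impose
$$C_k=\{x\in\mathbb Z:Q^k\mid\xi(x)\},\qquad E=\{x\in C_1:P^j\mid\xi(x)\}.$$
Divisibility by $P^j$ uses a path of $j$ rows. In case 2 these are copies of the main inequality, traversed from $y$ to $x$. In case 3 they are copies of $x\le Py$. We put $k_0=1+\lceil j\ln P/\ln Q\rceil$, and choose $j$ next.

*Step 2: parameters.* Take an instance of the Tree Problem, with optimum OPT. Clearly $\mathrm{OPT}\le W:=Q^K\sum w_{uv}$. Let $K'$ be the least integer with $Q^{K'}\ge dQ^K(W+1)$.

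In cases 2 and 3, $P$ and $Q$ are independent. So some prime $\pi$ has $v_\pi(P)/\ln P>v_\pi(Q)/\ln Q$, where $v_\pi$ denotes the exponent of $\pi$. Then $jv_\pi(P)-k_0v_\pi(Q)$ grows linearly in $j$. We can thus choose $j=O(K')$ such that
$$\operatorname{lcm}(Q^{k_0},P^j)\ge3d\,Q^{k_0+K'}.\tag{6}$$

*Step 3: the cone.* Add a node 0 to the tree, with a weak arc of weight $Q^{-K}$ from it to some node $r$. Replace each strict arc with a path of two weak arcs, each of the original weight. Give each node $v$ a variable $x_v$, and confine it to

- $C_{k_0+k_v}$, if $v$ is an original node;
- $E$, if $v$ is a subdivision node;
- $C_{k_0+K'}$, if $v=0$.

For each arc $(u,v)$, take a new variable $y$ and apply the main inequality to both $(x_u,y)$ and $(x_v,y)$. If that inequality is $x\le g(y)$, make the second copy exact. Otherwise make the first copy exact. This is possible because $x_u,x_v\in C_1$. The other copy is the *arc row*. It says $x_u\le x_v$, with slack $p(x_v-x_u)$.

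Since $f([0,1])$ has length below 1, there is an $\eta\in\{0,1\}$ with $0<f(\eta)<1$. Add a variable $z_0$ with its bound at $\eta$. Join it to $z_{j+1}:=x_0$ by a *chain*, consisting of the main inequality on $(z_i,z_{i+1})$ for $i=0,\dots,j$.

The rows form a tree together with one bound, so the system is square and non-singular. At the apex, every $x_v$ equals $f^{j+1}(\eta)$. The reversed paths of case 2 take the values $f^j(\eta),\dots,f(\eta)$. All other values are obtained by applying maps that send $(0,1)$ into itself. We therefore have a $\Gamma$-cone of polynomial size.

*Step 4: the optimum.* Rank the exact rows first. They can all have zero slack together. Then rank the bound, and then the chain rows one at a time. The arc rows come last, with weights proportional to those in the tree.

At the optimum, $z_0=\eta$. For $i<j$, the value $z_{i+1}$ is $f(z_i)$ rounded up or down, so it lies in $\{0,1\}$. Finally, $x_0$ is the member $\omega$ of $C_{k_0+K'}$ nearest to $f(z_j)$ on the permitted side.

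Put $X_v=(x_v-\omega)/Q^{k_0}$. An original node is then confined precisely to $X_v\in Q^{k_v}\mathbb Z$. Up to a known factor, the cost of the last class is
$$\Phi=Q^{-K}X_r+\sum w_{uv}(X_v-X_u),$$
where the sum is over the original arcs. We claim that $\lfloor\min\Phi\rfloor=\mathrm{OPT}$. By Lemma 2, this completes the proof.

Shift an optimal solution of the Tree Problem by a multiple of $Q^K$, so that $0\le X_r<Q^K$. On a strict arc we have $x_v-x_u\ge Q^{k_0}$, so a member of $E$ lies in $[x_u,x_v]$. Hence $\min\Phi<\mathrm{OPT}+1$.

Conversely, take a solution with $\Phi<\mathrm{OPT}+1$. If $X_u=X_v$ on a strict arc, then $x_v\in E\cap C_{k_0}$. In case 1 this set is empty.

In cases 2 and 3, we first note that $\omega\ne t$. This is clear if $t$ is fractional. If $t=0$, the main inequality is $x\le My$ by (5), so that $z_0=\dots=z_j=1$ and $\omega\ge1$. The case $t=1$ is symmetric. It follows that
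$$Q^{k_0+K'}\le|\xi(\omega)|\le2d\,Q^{k_0+K'}.$$
Every arc has weight at least $Q^{-K}$, so $|X_v|<Q^K(W+1)$. Therefore $|\xi(x_v)-\xi(\omega)|<Q^{k_0+K'}$, and
$$0<|\xi(x_v)|<3d\,Q^{k_0+K'}.$$
By (6), $x_v\notin E\cap C_{k_0}$.

So in every case the strict arcs are respected, and $\Phi\ge\mathrm{OPT}$. □

### 5.3 The classification

We can now prove our main result.

**Theorem 2** *Let $\Gamma$ be a finite set of reduced inequalities. Then GR$(\Gamma)$ takes polynomial time if, possibly after complementing all variables, $\Gamma$ is contained in one of the following sets, for some integer $q\ge2$:*

*(a) $\{x+y\le1,\ x+y\ge1,\ x\le y\}$;*

*(b) $\{x\le q^ky:k=0,1,2,\dots\}$;*

*(c) $\{x+qy\le q,\ x\le y\}$.*

*Otherwise GR$(\Gamma)$ is $\mathcal{NP}$-hard, and strongly so if some member has at least three variables.*

**Proof.** The positive part is Propositions 1 and 2. No reduced inequality has only one variable. By Theorem 1 and case 2 of Proposition 3, we may assume that all members have one of the forms (5), with $M$ integral.

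Set aside $x\le y$. For each remaining member, $g$ has a unique fixed point. For the four forms, these points are
$$0,\qquad1,\qquad M/(M+1),\qquad1/(M+1).$$
If two members have different fixed points, their maps do not commute. At least one of them has $M>1$, since $M=1$ gives the fixed point $1/2$. So case 1 of Proposition 3 applies.

Otherwise there is a common fixed point $t$. If $t=1/2$, we are in case (a). If $t$ is any other fraction, we are in case (c). If $t\in\{0,1\}$, we may assume that all members have the form $x\le My$. Either two of the values $M$ are independent, and case 3 of Proposition 3 applies, or all are powers of one integer, and we are in case (b). □

The three easy families have a common description. All boundary lines pass through one point $(t,t)$, and all slopes are powers of one integer. That integer is $-1$, $q$ and $-q$, respectively. The stable set result of [5] is the case of base $-1$.

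**Example 1:** The first three lines below are formulations of the maximum closure problem, which reduces to minimum cut [19]. The last two are formulations of the stable set problem.

| $\Gamma$ | 0-1 program | GR |
|---|---|---|
| $x\le2y,\ x\le4y$ | polynomial | polynomial |
| $x\le2y,\ x\le3y$ | polynomial | $\mathcal{NP}$-hard |
| $x+y\le2z$ | polynomial | strongly $\mathcal{NP}$-hard |
| $x+2y\le2$ | strongly $\mathcal{NP}$-hard | polynomial |
| $2x+3y\le3$ | strongly $\mathcal{NP}$-hard | $\mathcal{NP}$-hard |

□

When right-hand sides are unrestricted, we need no assumption on the rows. The *pattern* of a row or column of $A$ is the multiset of its non-zero entries.

**Theorem 3** *Consider the programs (1) whose row patterns lie in a fixed finite set, with $b$ arbitrary. If every pattern has one entry, or two of equal absolute value, GR takes polynomial time. Otherwise it is $\mathcal{NP}$-hard, and strongly so if some pattern has at least three entries.*

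**Proof.** The positive part is Proposition 1. Any pattern with at least two entries gives a reduced inequality on taking $\bar\beta=\max_i|a_i|$. So Theorem 1 and case 2 of Proposition 3 cover all remaining patterns, except multiples of $(\pm1,\pm q)$ with $q\ge2$ an integer. For these, choose the two right-hand sides for which $f([0,1])$ is $[0,1/q]$ and $[1/q,2/q]$. The two maps have the same slope and different fixed points, so case 1 of Proposition 3 applies. □

## 6 Prescribed Columns

Flow, matching and assignment models are more naturally described by their columns. Here we use Gomory's original form of (2).

Add slack variables to the $m$ rows of (1), and complement the non-basic variables that are at their upper bounds. Let $b'$ be the resulting right-hand side, and let $L$ be the lattice generated by the basic columns. Then GR asks for a cheapest non-negative integer combination of the non-basic columns that is congruent to $b'$ modulo $L$. The costs are the absolute reduced costs.

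**Theorem 4** *Consider the programs (1) whose column patterns lie in a fixed finite set $\Pi$, with $b$ arbitrary. GR takes polynomial time if there is a positive integer $g$ such that every one-entry pattern divides $2g$, and either*

*(a) all other patterns have the form $(\pm g,\pm g)$, or*

*(b) all other patterns are $(g,-g)$ or $(2g,-2g)$.*

*Otherwise GR is strongly $\mathcal{NP}$-hard.*

**Proof.** *The algorithm.* We first show that $2g\mathbb Z^m\subseteq L$. The basic columns define a graph on the rows. Each component has as many columns as rows, so it contains a one-entry column or a cycle.

A one-entry column in row $i$ gives $2ge_i\in L$. In case (b) there is no cycle, since its columns would be dependent. In case (a), a signed sum of the columns of a cycle cancels in all rows but one, and by independence it equals $\pm2ge_i$. Finally, every two-entry column has a multiple of the form $\pm2ge_i\pm2ge_j$, so the property spreads through the component.

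We may therefore work modulo $2g$, with the basic columns available at zero cost. Each two-entry column is then zero or $g(e_i+e_j)$. Regard the latter as an edge $\{i,j\}$. No edge needs to be used twice.

For $\pi\in\{0,1\}$, let $f_i(\pi)$ be the least cost of producing $b'_i+\pi g$ modulo $2g$ from the one-entry columns of row $i$. This is a shortest-path problem on $2g$ nodes, and the slack column makes it feasible. It remains to choose an edge set $F$ that minimises
$$\operatorname{cost}(F)+\sum_if_i(\deg_F(i)\bmod2).$$
Join each row $i$ to a new node by an edge of cost $|f_i(0)-f_i(1)|$. Let $T$ consist of the rows with $f_i(1)<f_i(0)$, together with the new node if this is needed to make $|T|$ even. Up to a constant, our problem is the minimum-cost $T$-join problem, which takes polynomial time [8].

*Blocks and links.* Now suppose that the condition fails. Unwanted entries of a column can be placed in non-binding rows, so any sub-pattern may be used. Columns may also be negated, by complementing their variables.

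A *block* is a fixed non-singular matrix $B_0$ made of such columns, together with an integer vector $\epsilon$ such that $B_0^{-1}\epsilon$ has no integer entry. Let $k$ be the order of $\epsilon$ modulo the lattice of $B_0$. We take disjoint copies of one block as the basic columns, and write $\epsilon_u$ for $\epsilon$ in copy $u$. The non-basic structural columns are called *links*. There are three cases.

1. Some pattern has entries $\alpha,\beta$ with $|\alpha|\ne|\beta|$. Let $B_0$ have columns $(\alpha,\beta)$ and $(\beta,\alpha)$, and let $\epsilon=(\alpha,0)$. Then $B_0^{-1}\epsilon=(\alpha^2,-\alpha\beta)/(\alpha^2-\beta^2)$. Both entries have denominator $k=|\alpha^2-\beta^2|/\gcd(\alpha,\beta)^2\ge3$. Since $(0,\beta)\equiv-\epsilon$, we have links congruent to $\epsilon_u-\epsilon_v$.

2. Case 1 fails, and some pattern has at least three entries, of absolute value $g$. Two of them have the same sign. Let $B_0$ be $g$ times the incidence matrix of a triangle, and let $\epsilon=ge_1$. The entries of $B_0^{-1}\epsilon$ are $\pm1/2$. So $k=2$, and we have links congruent to $\epsilon_u+\epsilon_v+\epsilon_w$.

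3. Cases 1 and 2 fail. There is a two-entry pattern, since otherwise (a) would hold for a suitable $g$. Let $g$ be the least absolute value in such a pattern, and let $\epsilon=ge_1$. This pattern gives links $\epsilon_u+\sigma\epsilon_v$ for a fixed sign $\sigma$.

   If some entry $h$ of a pattern does not divide $2g$, take $B_0=(h)$, which gives $k\ge3$. Otherwise all two-entry patterns have absolute value $g$ or $2g$. Since (a) and (b) fail, $\Pi$ contains either $\pm(2g,2g)$, or both $\pm(g,g)$ and $(2g,-2g)$. In the first situation take a triangle, for which $B_0^{-1}\epsilon$ has entries $\pm1/4$. In the second take the columns $(g,g)$ and $(2g,-2g)$, for which $B_0^{-1}\epsilon=(1/2,1/4)$. Either way, $k=4$.

Suppose that the target $b'$ is congruent to $\pm\epsilon$ in every block. Adding a lattice vector to it puts all basic structural variables in $(0,1)$. Any positive reduced costs can be obtained by choosing the dual values and then $c$. We give each link cost 1, and each non-basic slack a cost greater than the number of blocks. All data are then polynomially bounded.

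*The reductions.* In case 2, we use the parity argument of [2]. Given an instance of exact cover by 3-sets on a ground set $V$, take one block for each element and one link for each set. Let the target be $\sum_v\epsilon_v$. It is reached at cost $|V|/3$ if and only if there is an exact cover.

In cases 1 and 3, we use exact cover by $k$-sets. This is $\mathcal{NP}$-complete for fixed $k\ge3$: add $|V|/3$ disjoint groups of $k-3$ new elements to a 3-set instance, and pair each set with each group.

Give each set $S$ an extra, private element. Take a block for each element and each set. Take a link $\epsilon_v+\sigma\epsilon_S$ whenever $v\in S$ or $v$ is the private element of $S$, where $\sigma=-1$ in case 1. Let the target be $\sum_v\epsilon_v+\sigma\sum_S\epsilon_S$.

A solution without slacks needs a link at every element. It has exactly one at each if and only if the links assign every original element to one set, with each set receiving 0 or $k$ of them. So the optimal cost equals the number of elements if and only if there is an exact cover. □

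**Example 2:** In *graph balancing*, each weighted edge is assigned to one of its ends, subject to a limit on the load of each node. This is $\mathcal{NP}$-hard with weights 1 and 2 [7]. The formulation with one 0-1 variable per edge has column patterns $(1,-1)$ and $(2,-2)$, so its GR takes polynomial time, for any linear objective. □

## 7 Surrogate Relaxation

For the surrogate dual, the classification is simpler. A single fractional vertex is enough for hardness.

**Theorem 5** *Fix a system $A_0x\le b_0$ such that $\{x\in[0,1]^r:A_0x\le b_0\}$ has a fractional vertex. For programs (1) that consist of disjoint copies of this system, it is $\mathcal{NP}$-hard to decide whether the surrogate dual bound equals the LP bound.*

**Proof.** By separation, $\min_\mu U(\mu)\ge z$ holds if and only if $\operatorname{conv}\{x\in\{0,1\}^n:c^Tx\ge z\}$ contains a solution of $Ax\le b$. Suppose that the LP has a unique optimum $x^*$, with value $z$. Then the two bounds agree if and only if $x^*$ is a convex combination of 0-1 points of profit exactly $z$.

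Let $v$ be the fractional vertex, with $0<v_1<1$. Let $d$ be a common denominator of its entries, and let $c^0$ be an integer objective maximised only at $v$.

Take a partition instance $\alpha_1,\dots,\alpha_k>0$ with sum $2T$, and put $R=2T+1$. Use $N=d(k+1)$ copies of the system, indexed by $(i,l)$ with $0\le i<d$ and $0\le l\le k$. The index $i$ is read modulo $d$, also in exponents. Define
$$\epsilon_{i,0}=-T(R^i+R^{i-1}),\qquad\epsilon_{i,l}=\alpha_lR^i\quad(l\ge1).$$
These numbers sum to zero. Give copy $(i,l)$ the objective $K_2c^0+(K_1+\epsilon_{i,l})e_1$. Here $K_1>\sum|\epsilon_{i,l}|$, and $K_2>(N+1)K_1$ is large enough to make $x^*=(v,\dots,v)$ the unique LP optimum. Polynomially many bits suffice.

Suppose that a 0-1 point has profit $z$, and let $y_{i,l}$ be its first coordinate in copy $(i,l)$. Since $Nv$ is integral, the contributions of $K_2$, $K_1$ and $\epsilon$ must each match those at $x^*$. So $\sum y_{i,l}=Nv_1$ and $\sum\epsilon_{i,l}y_{i,l}=0$. Read in base $R$, the second equation gives
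$$\sum_{l\ge1}\alpha_ly_{i,l}=T(y_{i,0}+y_{i+1,0})\qquad\text{for all }i.$$
If there is no partition, then $y_{i,0}=y_{i+1,0}$ for all $i$, and hence all $y_{i,l}$ are equal. This contradicts $0<v_1<1$.

Conversely, suppose that $\sum_{l\in I}\alpha_l=T$. Let group $i$ consist of the copy $(i,0)$, the copies $(i,l)$ with $l\in I$, and the copies $(i-1,l)$ with $l\ge1$ and $l\notin I$. Each group has $k+1$ members and zero $\epsilon$-sum.

Write $v$ as the average of 0-1 vectors $v^0,\dots,v^{d-1}$. For each shift $s$, give every copy in group $i$ the value $v^{i+s}$. The $d$ resulting points have profit $z$, and their average is $x^*$. □

All of the classes in Theorems 2–4 are closed under disjoint union. For each of them, therefore, either every LP relaxation is integral, and the surrogate dual just returns the LP bound, or the surrogate dual is $\mathcal{NP}$-hard. The hard cases include the stable set problem on disjoint triangles. By [4, 6], the hardness cannot be strong unless $\mathcal P=\mathcal{NP}$.

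## 8 Final Remarks

Three questions remain. First, Proposition 3 uses exponentially large profits, and we have not determined which of its cases are $\mathcal{NP}$-hard in the strong sense. Second, Theorem 2 assumes reduced inequalities. Theorem 1 does not need tightness, and Theorem 3 needs no assumption, but we have not classified all fixed sets of inequalities that fix variables or are never tight at a 0-1 point. Third, one could prescribe row and column patterns at the same time. It would be interesting to know whether this produces easy cases beyond those found here.
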